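# Self-normalized segmentation of infection curves: a random parking perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhao and Shao proved that a self-normalized statistic consistently locates a single break in a linear trend. For multiple breaks they proposed the SN-NOT algorithm. We show that their theorem does not extend to this algorithm, and we determine what the algorithm returns instead. Suppose that the errors satisfy an invariance principle and that the breaks are fixed and separated by more than the trimming fraction. Then SN-NOT is inconsistent for every bounded threshold, including the recommended one, however strong the signal is. If the number of random intervals grows and the threshold $\zeta_n$ diverges slowly enough, it becomes consistent. With sufficiently many intervals, its error at a kink is then asymptotically uniform on an interval of length proportional to $\zeta_n^{-1/4}$, whatever the size of the kink. For a Lipschitz concave trend with no long linear stretch, and a sufficiently small local trimming parameter, the output of the calibrated algorithm converges to Rényi's random parking process as the sample size and the number of intervals grow. In particular, it is asymptotically independent of the data. Finally, for a pure birth epidemic with constant growth rate, the single change-point statistic converges almost surely to an explicit constant that exceeds the tabulated critical values.

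## 1. Introduction

A segmentation of an infection curve is usually read as a history of the epidemic. The estimated dates are matched with interventions, and the segment lengths are taken to measure how long a growth rate persists. Such a reading presumes that the segmentation is determined by the curve. This paper studies a method for which that presumption can fail even when the noise is negligible.

Jiang, Zhao and Shao (2023), JZS hereafter, fit a piecewise linear trend to log cumulative COVID-19 counts. We write the model as
$$Y_t=\lambda_nf(t/n)+u_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $f$ is a fixed shape, $\lambda_n>0$ is its amplitude and $\{u_t\}$ is serially dependent noise. Using the self-normalization (SN) of Shao (2010) and Shao and Zhang (2010), JZS construct a pivotal test for one break. They prove that its maximizer is consistent whenever $n\lambda_n^2\to\infty$. For several breaks they insert the statistic into the narrowest-over-threshold (NOT) algorithm of Baranowski, Chen and Fryzlewicz (2019). The resulting procedure, SN-NOT, underlies their empirical analysis and has been used by others (Ursino, Suda and Borg Inguanez, 2022).

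To our knowledge, SN-NOT has no asymptotic theory. The original NOT is consistent at nearly optimal rates, but it uses likelihood contrasts and scans almost the whole of each interval. Jiang, Zhao and Shao (2022) and Zhao, Jiang and Shao (2022) prove consistency for other SN algorithms, and the latter paper remarks that guarantees for the combination of SN with NOT can be difficult to obtain. As a benchmark, the minimax rate for one break of fixed size in a linear trend is $n^{-1/3}$ (Chen, 2021).

We first prove a lower bound on the localization error of SN-NOT. It holds simultaneously for all thresholds below a given level, so a data-driven choice among them does not help. We then show that the bound is attained and find the limit distribution. The mechanism is that a shortest admissible interval has only one candidate split. It can exceed the threshold when that candidate is merely near a break, and the algorithm then prefers it to the longer intervals that would have located the break.

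When all short intervals exceed the threshold, the algorithm places points at random, subject only to a minimum spacing. This is the parking process of Rényi (1958), and we show that it arises for concave curves within the model of JZS. A related process arises for a stochastic epidemic whose growth rate never changes. Spurious breaks are known to occur under integrated errors (Nunes, Kuan and Newbold, 1995). In our epidemic example the errors instead tend to zero exponentially fast.

The results concern Algorithm 1 in the arXiv version of JZS. They are lower bounds for that procedure, not for all estimators. Proofs are in Appendix A.

## 2. Limits of SN-NOT in the piecewise linear trend model

### 2.1 The algorithm and its threshold

Fix trimming parameters $0<2\delta<\epsilon<1/2$. The default of JZS is $(\epsilon,\delta)=(0.1,0.02)$. Put $h=\lfloor\epsilon n\rfloor$, $F(r)=(1,r)^\top$ and $z^{\otimes2}=zz^\top$. Let $\widehat\beta(i,j)$ be the least squares coefficient of $Y_t$ on $F(t/n)$ over $i<t\le j$, and define
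$$X_n(s,k,e)=\frac{(k-s)(e-k)}{n(e-s)}\{\widehat\beta(s,k)-\widehat\beta(k,e)\},\qquad U_n(s,e)=\frac1n\sum_{i=s+2+\lfloor\delta n\rfloor}^{e-2-\lfloor\delta n\rfloor}X_n(s,i,e)^{\otimes2}.$$
The JZS statistic for a split of $(s,e]$ at $k$ can be written as
$$T_n(s,k,e)=\frac{e-s}{n}\,X_n(s,k,e)^\top V_n^{-1}X_n(s,k,e),\qquad V_n=U_n(s,k)+U_n(k,e).$$
To cover singular $V$, we read $z^\top V^{-1}z$ as $\sup_v(2v^\top z-v^\top Vv)$.

An interval $(s,e]\subset(0,n]$ is *admissible* if its *slack* $e-s-2h$ is nonnegative. Its *candidates* are $k=s+h,\dots,e-h$, and the corresponding triples $(s,k,e)$ are also called admissible. Let $G_n(s,e)$ be the maximum of $T_n(s,k,e)$ over the candidates. Given a threshold $\zeta$, the interval is *significant* if $G_n(s,e)>\zeta$. A point $p$ *cuts* it if $s<p<e$.

SN-NOT draws $M_n$ admissible intervals, independently and uniformly, and independently of the data. Its recursion is equivalent to the following rule.

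> Examine the intervals from shortest to longest, with ties in the order drawn. If the current interval is significant and no accepted point cuts it, accept its maximizing candidate.

Accepted points are at least $h$ apart, and every significant interval is cut once it has been examined. Let $\widehat{\mathcal K}_n(\zeta)=\{\widehat\kappa_1<\dots<\widehat\kappa_{\widehat m}\}$ be the accepted points divided by $n$. The distance to an empty set is infinite.

**Assumption 2.1.** $n^{-1/2}\sum_{t\le nr}u_t\Rightarrow\Gamma B(r)$ in $D[0,1]$, where $\Gamma>0$ and $B$ is a standard Brownian motion.

**Assumption 2.2.** There are fixed points $0=\kappa_0<\dots<\kappa_{m+1}=1$, with $m\ge1$ and $\kappa_j-\kappa_{j-1}>\epsilon$, such that $f$ is affine on each $(\kappa_{j-1},\kappa_j]$. For $1\le j\le m$, the line after $\kappa_j$ minus the line before it is $J_j+K_j(r-\kappa_j)\not\equiv0$.

Assumption 2.1 follows from the error assumption of JZS. We call $\kappa_j$ a *jump* and set $q_j=1$ if $J_j\ne0$. Otherwise we call it a *kink* and set $q_j=2$.

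We also need a continuous version of the statistic. Let $Q(a,b)=\int_a^bF(r)^{\otimes2}dr$ and $\beta_Z(a,b)=Q(a,b)^{-1}\int_a^bF\,dZ$, and define
$$X_Z(a,x,b)=\frac{(x-a)(b-x)}{b-a}\{\beta_Z(a,x)-\beta_Z(x,b)\},\qquad U_Z(a,b)=\int_{a+\delta}^{b-\delta}X_Z(a,r,b)^{\otimes2}dr.$$
Put $V_Z=U_Z(a,x)+U_Z(x,b)$ and $T_Z(a,x,b)=(b-a)X_Z^\top V_Z^{-1}X_Z$. The subscript $f$ stands for $dZ=f(r)dr$. Let $\Xi$ be the supremum of $T_B(a,x,b)$ over triples in $[0,1]$ with $x-a\ge\epsilon$ and $b-x\ge\epsilon$.

**Proposition 2.1.** *If $f=0$ and Assumption 2.1 holds, the maximum of $T_n$ over admissible triples converges in distribution to $\Xi$. Moreover:*

*(i) $P(\Xi>z)\le Ce^{-c\sqrt z}$, with positive constants depending on $(\epsilon,\delta)$;*

*(ii) for fixed $\epsilon$, $\Xi\to0$ almost surely as $\delta\downarrow0$.*

Call $\zeta_n$ *calibrated at level $\alpha$* if, given the intervals, it is the $1-\alpha$ quantile of their largest $G_n$ under i.i.d. standard normal data. By Proposition 2.1, it satisfies $\zeta_n\le z$ for large $n$ whenever $P(\Xi\ge z)<\alpha$. It is therefore bounded, and the bound can be made arbitrarily small by reducing $\delta$. JZS take $\alpha=0.05$ and approximate the quantile by simulation. The simulated threshold is $O_p(1)$, and it obeys the same bound with probability tending to one if the number of replications grows.

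### 2.2 A lower bound for localization

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $z_n\ge1$ be constants with $z_n=o(n\lambda_n^2\wedge n^2)$. Fix $j$, put $w_n=z_n^{-1/(2q_j)}$, and suppose $M_nw_n^2\to\infty$. There is a constant $C=C(f,\epsilon,\delta)$ such that, for every $\eta>0$,*
$$\limsup_{n\to\infty}P\Big(\inf_{0\le\zeta\le z_n}\operatorname{dist}\big(\kappa_j,\widehat{\mathcal K}_n(\zeta)\big)\le\eta w_n\Big)\le C\eta^{1/3}.$$

The infimum is inside the probability, so the bound covers even a threshold chosen with knowledge of $\kappa_j$. It does not improve as the signal grows.

**Corollary 2.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $M_n$ be any nonrandom sequence.*

*(i) If $n\lambda_n^2\to\infty$ and $\zeta_n=O_p(1)$, then $\operatorname{dist}(\kappa_j,\widehat{\mathcal K}_n(\zeta_n))$ does not tend to zero in probability for any $j$.*

*(ii) For every nonrandom sequence $\zeta_n$, the same conclusion holds for some $\lambda_n$ with $n\lambda_n^2\to\infty$.*

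Part (i) applies to the default implementation. Part (ii) shows that no nonrandom threshold extends Theorem 2.2 of JZS to SN-NOT, even when $m=1$.

Letting the level tend to zero at a polynomial rate helps little. Take $\lambda_n=1$, and let $\zeta_n$ be the $1-n^{-c}$ quantile of $\Xi$. Proposition 2.1(i) gives $\zeta_n\le C\log^2n$. If $M_n/\log n\to\infty$, the error at a kink is therefore at least of order $(\log n)^{-1/2}$.

### 2.3 The exact rate and limit distribution

For $0<\rho<1/2$, define the positive definite matrix
$$H_\rho=\int_\rho^{1-\rho}(1-y)^2\begin{pmatrix}1&y^{-1}\\y^{-1}&y^{-2}\end{pmatrix}dy,$$
and write $\|z\|_*^2=z^\top H_{\delta/\epsilon}^{-1}z$. Set
$$A_j^\pm=\frac{\epsilon}{\sqrt2}\Big\|\Big(\frac14,\pm\frac{\epsilon K_j}{6J_j}\Big)^{\!\top}\Big\|_*\ \text{ at a jump},\qquad A_j^\pm=\epsilon\Big(\frac{\|(0,1)^\top\|_*^2}{18}\Big)^{1/4}\ \text{ at a kink}.$$

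**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold and $M_n\to\infty$. Let $\zeta_n\to\infty$ be nonrandom with $\zeta_n=o(n\lambda_n^2\wedge n^2)$. Fix $j$ and put $w_n=\zeta_n^{-1/(2q_j)}$.*

*(i) $P(\widehat m=m)\to1$ and $\widehat\kappa_j-\kappa_j=O_p(w_n)$.*

*(ii) If $M_nw_n^2\to\nu\in[0,\infty]$, then $(\widehat\kappa_j-\kappa_j)/w_n$ converges in distribution. The limit is uniform on $[-A_j^-,A_j^+]$ with probability $\pi_\nu$ and is zero otherwise. Here $\pi_0=0$, $\pi_\infty=1$ and, for $0<\nu<\infty$,*
$$\pi_\nu=y\int_0^\infty e^{-yv-v^2/2}dv,\qquad y=\frac{\sqrt{2\nu}\,(A_j^-+A_j^+)}{1-2\epsilon}.$$

Thus the rate in Theorem 2.1 is sharp. When $\nu=\infty$, the threshold sets the scale of the error, and the random intervals determine its value.

At the default trimming, a kink has $A_j^\pm\approx0.756\epsilon$. For illustration, substituting $\zeta_n=100$ and the default $M_n=300$ in the limit formula gives $\pi_\nu\approx0.77$, with a uniform component of half-width $0.24h$ observations.

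### 2.4 Over-segmentation

A misplaced split leaves the true break near the end of a new segment, where it can be detected again. Define
$$\Lambda(\rho)=(1,1)H_\rho^{-1}(1,1)^\top,\qquad\Psi(\ell)=\frac{(\ell-\epsilon)^2}{\ell\epsilon}\Lambda(\delta/\epsilon),\quad 2\epsilon\le\ell\le1.$$
As shown in the appendix, $\Psi(\ell)$ is the limit of $G_n$ on an interval of relative length $\ell$ whose departure from a line behaves like a point mass at one end. The function $\Psi$ is strictly increasing. Since $\Lambda(\rho)\ge1/(H_\rho)_{11}\ge3$, we have $\Psi\ge3/2$ for every $\delta$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold with $m=1$ and $2\epsilon<\kappa_1<1-2\epsilon$. Let $n\lambda_n^2\to\infty$ and $M_n\to\infty$. If $P(\zeta_n\le z)\to1$ for some $z<\Psi(\kappa_1\wedge(1-\kappa_1))$, then $P(\widehat m\ge2)\to1$.*

For a central break at the default trimming, the bound on the threshold is $\Psi(1/2)\approx86.7$. By Proposition 2.1(ii), a calibrated threshold meets the condition for all $\delta<\delta_0(\epsilon,\alpha)$, whatever the break.

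**Remark 2.1.** These failures are due to the selection rule. They are avoided by scanning, as in Eichinger and Kirch (2018) and Jiang, Zhao and Shao (2022). Take $\epsilon<\epsilon'<\min_j(\kappa_j-\kappa_{j-1})$ and a fixed $\zeta$ with $P(\Xi\ge\zeta)\le\alpha$. Repeatedly select the largest remaining $T_n(k-h,k,k+h)$ above $\zeta$, and delete all indices within $\epsilon'n$ of $k$. Under Assumptions 2.1 and 2.2 with $n\lambda_n^2\to\infty$, Lemmas A.2 and A.3(i) show that the first $m$ selections converge to the $m$ breaks. The remaining windows contain no break, so the limiting probability of a further selection is at most $\alpha$.

## 3. Analysis for epidemic curves

For $2\epsilon\le\ell<1$, define a random finite set $\mathcal P(\ell)$ as follows. Let $y_1,y_2,\dots$ be independent and uniform on $[0,1-\ell]$. In turn, accept $y_i+\epsilon$ if no previously accepted point lies in $(y_i,y_i+\ell)$. Almost surely, the accepted points divide $[0,1]$ into segments with lengths in $[\epsilon,\ell)$. Convergence of finite sets below is in the Hausdorff metric.

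The set $\mathcal P(2\epsilon)$ is Rényi's parking configuration. It consists of the centres of cars of length $\epsilon$, parked at random on $[\epsilon/2,1-\epsilon/2]$ until no room remains. By Rényi (1958), its expected number of segments is asymptotic to $(0.7475\ldots)/\epsilon$ as $\epsilon\to0$.

### 3.1 Concave curves

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $n\lambda_n^2\to\infty$ and $M_n\to\infty$. Let $f$ be concave, Lipschitz, and not affine on any interval of length $2\epsilon$. Put $z_f=\inf_{\epsilon\le x\le1-\epsilon}T_f(x-\epsilon,x,x+\epsilon)$.*

*(i) If $P(\zeta_n\le z)\to1$ for some $z<z_f$, then $\widehat{\mathcal K}_n(\zeta_n)\Rightarrow\mathcal P(2\epsilon)$. Moreover, $\widehat{\mathcal K}_n(\zeta_n)$ is within $o_p(1)$ of a set computed from the random intervals alone.*

*(ii) $z_f$ has a positive lower bound that does not depend on $\delta$. Hence (i) applies to the threshold calibrated at level $\alpha$ for all $\delta<\delta_0(f,\epsilon,\alpha)$.*

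The theorem covers the logarithms of the Gompertz and logistic curves. It also covers every concave piecewise linear trend whose segment lengths lie in $(\epsilon,2\epsilon)$. Such a trend satisfies Assumption 2.2, and its breaks can be estimated consistently. Nevertheless, the limiting output of SN-NOT carries no information about their number or their locations.

### 3.2 Epidemics with a constant growth rate

Let the cumulative counts be
$$N_t=N_0+\Pi\big(W(e^{\vartheta t}-1)\big),\qquad Y_t=\log N_t.\tag{3.1}$$
Here $N_0\ge1$ and $\vartheta>0$ are fixed, $\Pi$ is a unit-rate Poisson process, and $W>0$ is independent of $\Pi$. A constant $W$ gives independent Poisson daily counts with exponentially growing means. A $\mathrm{Gamma}(N_0,1)$ variable $W$ gives the Yule pure birth process (Kendall, 1966). In either case, $Y_t$ approaches the line $\log W+\vartheta t$ exponentially fast.

**Theorem 3.2.** *Suppose (3.1) holds.*

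*(i) Almost surely, $G_n(0,n)\to\Psi(1)$, and the maximizing candidate divided by $n$ tends to $\epsilon$.*

*(ii) Fix $\zeta<\Psi(1)$ and let $\ell_\zeta=\inf\{\ell\ge2\epsilon:\Psi(\ell)>\zeta\}$. With $M$ random intervals, $\widehat{\mathcal K}_n(\zeta)\Rightarrow\mathcal P(\ell_\zeta)$ as $n\to\infty$ and then $M\to\infty$.*

Neither limit depends on $N_0$, $\vartheta$ or $W$. Table 3.1 shows that the single change-point test eventually rejects, with probability one, at every level and trimming tabulated by JZS.

**Table 3.1.** The limit $\Psi(1)$, rounded down, and the 99.9% critical value from Table 2.1 of JZS.

| $\epsilon$ | | $\delta=0.01$ | $\delta=0.02$ | $\delta=0.03$ | $\delta=0.04$ |
|---|---|---|---|---|---|
| 0.1 | $\Psi(1)$ | 98 | 219 | 574 | 3458 |
| | critical value | 45.4 | 93.0 | 137.4 | 182.8 |
| 0.2 | $\Psi(1)$ | 24 | 39 | 58 | 86 |
| | critical value | 14.1 | 24.1 | 36.4 | 49.5 |

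The errors in (3.1) are not stationary, so this does not contradict Theorem 2.1 of JZS. It shows that their theorem cannot be extended to the simplest stochastic model of exponential growth. The underlying principle is that a scale-invariant statistic degenerates when the data concentrate along one direction. It is used in a different setting by Preinerstorfer and Pötscher (2016).

JZS report average segment lengths of 13 to 20 days, in series for which $h$ is between 7 and 11, and interpret them as periods of steady growth. Theorems 3.1 and 3.2 show that segments whose length is a small multiple of $h$ can arise from the algorithm alone. We do not claim that this happened in their data. In particular, we have not bounded the calibrated threshold numerically at the default trimming. At that trimming, Theorems 2.3, 3.1(i) and 3.2(ii) are conditional on the stated inequalities for the threshold. Corollary 2.1 and Theorem 3.2(i) need no such condition.

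## Appendix A. Proofs

Under Assumption 2.1, Skorokhod representation lets us assume that the partial sum process converges uniformly to $\Gamma B$, almost surely. The random intervals remain independent of it. Summation by parts and Riemann approximation give, for piecewise Lipschitz $f$,
$$\widehat\beta(i,j)=\lambda_n\{\beta_f(i/n,j/n)+o(1)\}+n^{-1/2}\{\Gamma\beta_B(i/n,j/n)+o(1)\},\tag{A.1}$$
uniformly over $j-i\ge\delta n$. Lemmas A.1–A.3, proved at the end, hold path by path on a single event of probability one.

The statistic is unchanged by adding a line to the data, by multiplying the data by a nonzero constant, and by an invertible linear change of coordinates for $\beta$. The map $(z,V)\mapsto z^\top V^{-1}z$ is lower semicontinuous, and it is continuous where $V$ is positive definite. We use these facts without further comment.

We record one calculation. Let $Z$ be a unit mass at the left end of $[a,a+\ell]$, and describe a line by its value at $a$ and its slope. Then $\beta_Z(a,a+u)=(4/u,-6/u^2)^\top$ and $\beta_Z(a+u,a+\ell)=0$. Hence $X_Z(a,a+u,a+\ell)=(1-u/\ell)(4,-6/u)^\top$, and
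$$U_Z(a,a+\ell)=\ell\,SH_{\delta/\ell}S,\qquad S=\operatorname{diag}(4,-6/\ell).\tag{A.2}$$
For a mass at the right end, in coordinates centred there, the same formula holds with $S=\operatorname{diag}(4,6/\ell)$. For the mass at the left end it follows that
$$T_Z(a,a+x,a+\ell)=\frac{(\ell-x)^2}{\ell x}\Lambda(\delta/x).\tag{A.3}$$
Since $H_{\delta/x}$ increases with $x$, the right side is strictly decreasing on $[\epsilon,\ell-\epsilon]$. Its maximum is $\Psi(\ell)$.

**Proof of Proposition 2.1.** By Lemma A.1(ii), $V_B$ is positive definite at every triple. The convergence follows from (A.1) and compactness.

For an interval $I$, put
$$\xi(I)=|I|^{-2}\min_{g\text{ affine}}\int_I(B-g)^2.$$
These variables are almost surely positive, identically distributed, and independent for nonoverlapping intervals. Fix $y>0$ with $P(\xi\le y)\le1/20$.

(i) Write $v^\top X_B(a,r,x)=\varphi(r)B(r)+\chi(r)$ as in Lemma A.1(ii). The set of $(a,x,v)$ with $x-a\ge\epsilon$ and $\|v\|=1$ is compact. So there is $c_0>0$ such that, for each such choice, $|\varphi|\ge c_0$ on some subinterval of $[a+\delta,x-\delta]$ of length $c_0$.

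Let $R\ge1$. On the event $\|B\|_\infty\le R$, the function $\chi/\varphi$ is $CR$-Lipschitz on that subinterval. Divide $[0,1]$ into $N=\lceil C_1R^2\rceil$ equal cells, with $C_1$ large. On a cell $I$ of the subinterval with $\xi(I)>y$,
$$\|B+\chi/\varphi\|_{L^2(I)}\ge\sqrt y/N-CRN^{-3/2}\ge\sqrt y/(2N).$$
By Hoeffding's inequality, outside an event of probability at most $Ne^{-cN}$, at least half the cells in every run of $\lceil c_0N/2\rceil$ consecutive cells have $\xi>y$. Then $v^\top V_Bv\ge c/R^2$ for all triples and all unit $v$. Also $\|X_B\|\le CR$, so $\Xi\le CR^4$ outside an event of probability at most $Ce^{-cR^2}$. This proves (i).

(ii) The vectors $X_B(a,x,b)$ are bounded and do not depend on $\delta$. It suffices to show that the smallest eigenvalue of $V_B$ diverges uniformly as $\delta\downarrow0$. Suppose it does not. Then, for some $R$, the sets
$$\{(a,x,b,v):\|v\|=1,\ v^\top V_Bv\le R\}$$
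are nonempty, compact and nested as $\delta\downarrow0$. At a common point, both integrals in $v^\top V_Bv$ are finite with $\delta=0$.

Write $v=(v_0,v_1)^\top$, and choose $a'\in\{a,x\}$ with $v_1\ne a'v_0$. Put $\widetilde B(u)=B(a'+u)-B(a')$ and $\psi(u)=u^{-2}\int_0^u\widetilde B$. The line $\beta_B(a',a'+u)$ has mean $\widetilde B(u)/u$ and slope $6\psi'(u)$. Therefore, in the integral that starts at $a'$,
$$v^\top X_B=6(v_1-a'v_0)\,u\psi'(u)+O(1)\qquad\text{as }u\downarrow0.$$
Hence $u^2\psi'(u)^2$ is integrable at zero. Since $\widetilde B=u^2\psi'+2u\psi$, the Cauchy–Schwarz inequality gives
$$\int_r^{2r}\{\widetilde B(u)-2u\psi(r)\}^2du\le Cr^2\int_r^{2r}u^2\psi'(u)^2du=o(r^2).$$
For large $i$, choose a dyadic interval $I_i\subset[a'+2^{-i},a'+2^{1-i}]$ of length $2^{-i-1}$. Then $\xi(I_i)\to0$.

We rule this out by counting, in the manner of Dvoretzky, Erdős and Kakutani (1961). The interval $I_{i+1}$ is one of the four dyadic intervals of its length immediately to the left of $I_i$. The probability that some such chain of $N$ intervals, starting at level $i_0$, has $\xi\le y$ throughout is at most $2^{i_0+1}(4/20)^N$. Let $N\to\infty$ and take the union over $i_0$. ∎

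**Proof of Theorem 2.1.** Let $\tau=\lfloor n\kappa_j\rfloor$. The assumptions give $nw_n\to\infty$ and $\sqrt n\lambda_nw_n^{q_j}\to\infty$. By Lemma A.3(i), there is $\eta_1\in(0,\epsilon/2)$, depending only on $(f,\epsilon,\delta)$, with the following property. For large $n$, every interval whose candidates all lie within $\eta_1nw_n$ of $\tau$ has $G_n>z_n$.

We may assume $2\eta<\eta_1$. Put $\theta=(2\eta/\eta_1)^{1/3}$, and for $i=1,\dots,4$ define
$$\eta_i=\eta_1\theta^{i-1},\qquad D_i=\{k:|k-\tau|\le\eta_inw_n\},\qquad D_i^+=D_i+\{-h,0,h\}.$$
For $i\le3$, let $I_i$ be the first examined interval that has a candidate in $D_i\cup D_{i+1}^+$. Let $E_i$ be the event that $I_i$ exists and all its candidates lie in $D_i\setminus D_{i+1}^+$.

For any fixed small $c>0$, one draw has slack at most $cnw_n$ and a candidate in $D_i$ with probability at least a constant times $w_n^2$. As $M_nw_n^2\to\infty$, the interval $I_i$ exists with probability tending to one, and its slack $l$ is $o_p(nw_n)$.

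Given $l$, the position of $I_i$ is uniform among those whose candidate set meets $D_i\cup D_{i+1}^+$. There are at least $|D_i|$ such positions. At most $3(|D_{i+1}|+l)+2l$ of them violate $E_i$. Thus $\limsup P(E_i^c)\le3\theta$.

Work on $E_1\cap E_2\cap E_3$ with $n$ large, and take any $\zeta\le z_n$. Suppose that a point $p\in D_4$ is accepted. Each $I_i$ is significant, so it is cut by a point $p_i$ accepted from $I_i$ or from an earlier interval. Therefore
$$|p_i-\tau|<h+\eta_inw_n,\qquad p_i\notin D_{i+1}^+.$$
In particular $p_i\ne p$, so $|p_i-p|\ge h$ and $|p_i-\tau|\ge h-\eta_4nw_n$. Because $p_i\notin D_{i+1}^+$, this forces
$$\eta_{i+1}nw_n<|p_i-\tau|-h<\eta_inw_n.$$
So $p_1,p_2,p_3$ are distinct. Two of them lie on the same side of $\tau$, at distance less than $\eta_1nw_n<h$, which is impossible.

Hence no threshold $\zeta\le z_n$ produces a point in $D_4$. For large $n$, $D_4$ contains every $k$ with $|k/n-\kappa_j|\le\eta w_n$. The upper limit in the theorem is therefore at most $9\theta$. ∎

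**Proof of Corollary 2.1.** (i) Along a subsequence, $M_n$ either diverges or is constant. In the first case, apply Theorem 2.1 with a large constant $z_n$ and a small $\eta$. In the second, there is probability bounded away from zero that all candidates avoid a fixed neighbourhood of $\kappa_j$.

(ii) By (i), applied along a subsequence, we may assume $\zeta_n\to\infty$. Let $\lambda_n=\gamma/\sqrt n$ with $\gamma$ fixed. By (A.1), $nV_n$ converges uniformly to $V_Z$, where $dZ=\gamma f\,dr+\Gamma dB$. This matrix is positive definite at every triple by Lemma A.1(ii). Hence $\max T_n=O_p(1)$ and $P(\widehat m=0)\to1$. By a diagonal argument, the last conclusion persists if $\gamma=\gamma_n\to\infty$ slowly enough. ∎

**Proof of Theorem 2.2.** Fix the noise path, so that only the intervals are random. By Lemma A.2 and compactness, there is $r_n\to0$ such that every admissible triple with $T_n>\zeta_n$ has $k/n$ within $r_n$ of a break. Attach each significant interval to the break near its maximizer. Each break receives at most one estimate, since accepted points are at least $h$ apart.

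As $M_n\to\infty$, there is $l_n=o(n)$ such that, with probability tending to one, each $\lfloor n\kappa_j\rfloor$ is a candidate of a drawn interval with slack at most $l_n$. That interval is significant by Lemma A.3(i), and it is attached to $\kappa_j$.

Hence the first significant interval $I_j$ attached to $\kappa_j$ has slack at most $l_n$, and its endpoints are $n(\kappa_j\pm\epsilon)+o(n)$. The breaks are more than $\epsilon$ apart, so no estimate of another break cuts $I_j$. Its maximizer is accepted. This proves $P(\widehat m=m)\to1$.

Rescale candidates by $k\mapsto(k/n-\kappa_j)/w_n$, and put $E=[-A_j^-,A_j^+]$. Consider intervals with slack at most $l_n$ and a candidate within $nr_n+1$ of $n\kappa_j$, where we may take $r_n/w_n\to\infty$. Lemma A.3(ii) holds along every sequence, so the following statements hold uniformly over these intervals, for fixed $\eta\in(0,1)$ and large $n$.

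- The interval is significant if its rescaled candidate set meets $(1-\eta)E$.
- It is not significant if that set misses $(1+\eta)E$.
- If it is significant, its rescaled maximizer is within $o(1)$ of the rescaled candidate nearest to zero.

The third statement uses the strict monotonicity of the limit in Lemma A.3(ii) on each side of zero. Part (i) follows.

Consider the first interval whose rescaled candidate set meets $(1+\eta)E$. Given its slack, its position is uniform. It therefore meets $(1-\eta)E$ with probability at least $(1-\eta)/(1+\eta)-o(1)$, and in that case it equals $I_j$. Letting $\eta\downarrow0$ shows that, with probability tending to one, $I_j$ is the first interval whose rescaled candidate set meets $E$.

Let $L$ be the rescaled slack of that interval. Given $L$, its first candidate is uniform on a lattice in $[-A_j^--L,A_j^+]$ with mesh $1/(nw_n)\to0$. Asymptotically, the candidate nearest to zero is uniform on $E$ with probability $|E|/(|E|+L)$, and is zero otherwise.

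There are $(1+o(1))n^2(1-2\epsilon)^2/2$ admissible intervals. For fixed $l>0$, the number that meet $E$ with rescaled slack at most $l$ is $(1+o(1))(nw_n)^2(|E|l+l^2/2)$. With $\nu'=2\nu/(1-2\epsilon)^2$, we obtain
$$P(L>l)\to\exp\{-\nu'(|E|l+l^2/2)\}.$$
If $\nu=0$ then $L\to\infty$ in probability, and if $\nu=\infty$ then $L\to0$. Otherwise the limiting mean of $|E|/(|E|+L)$ is
$$\nu'|E|\int_0^\infty e^{-\nu'(|E|l+l^2/2)}dl=\pi_\nu.\qquad∎$$

**Proof of Theorem 2.3.** Write $\kappa=\kappa_1$, and let $a\uparrow\kappa$. On $(a,1]$, the difference between $f$ and its final line is supported on $(a,\kappa]$ and eventually has constant sign. Divided by its integral, it converges to a unit mass at $\kappa$. By (A.3), $T_f(a,a+\epsilon,1)\to\Psi(1-\kappa)>z$. By reflection, $T_f(0,b-\epsilon,b)\to\Psi(\kappa)>z$ as $b\downarrow\kappa$.

Given $\eta>0$, choose $\kappa-\eta<a<\kappa<b<\kappa+\eta$ for which both statistics exceed $z$. As $M_n\to\infty$, there are two drawn intervals whose endpoints, divided by $n$, converge in probability to $(a,1)$ and $(0,b)$. By (A.1) and lower semicontinuity, both are significant with probability tending to one.

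Both intervals must then be cut. If $\widehat m\le1$, a single point cuts both, and it lies within $\eta$ of $\kappa$. By Theorem 2.1 with $z_n=\max(z,1)$, this event has upper limiting probability $O(\eta^{1/3})$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 3.1.** (i) Fix $N$. Since $M_n\to\infty$, the first $N$ intervals have slack $o_p(n)$. Given all the lengths, their positions are independent and uniform. Their endpoints and maximizers, divided by $n$, therefore converge jointly to $(y_i,y_i+\epsilon,y_i+2\epsilon)_{i\le N}$.

By (A.1), $\liminf T_n\ge z_f>z$ along any triples whose rescaled limit has the form $(x-\epsilon,x,x+\epsilon)$. Hence the first $N$ intervals are significant with probability tending to one. Lemma A.4 gives the convergence. Its last assertion lets us compare with the rule in which every interval proposes its first candidate, and that rule does not use the data.

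(ii) Integration by parts shows that the slope of $\beta_f(a,b)$ is $\int_0^16y(1-y)f'(a+(b-a)y)\,dy$. The slope on $(x-\epsilon,x)$ minus the slope on $(x,x+\epsilon)$ is therefore
$$\Delta(x)=\int_0^16y(1-y)\{f'(x-\epsilon+\epsilon y)-f'(x+\epsilon y)\}\,dy.$$
Since $f'$ is nonincreasing, $\Delta(x)\ge0$, with equality only if $f$ is affine on $(x-\epsilon,x+\epsilon)$. By continuity, $\Delta_0=\min_x\Delta(x)>0$.

Any two fitted slopes differ by at most $\omega=f'(0+)-f'(1-)$. So the slope entry of $V_f$ is at most
$$2\omega^2\int_0^\epsilon u^2(1-u/\epsilon)^2du=\omega^2\epsilon^3/15.$$
The slope entry of $X_f$ is $\epsilon\Delta(x)/2$. Restricting the supremum that defines $X_f^\top V_f^{-1}X_f$ to multiples of $(0,1)^\top$ gives $z_f\ge15\Delta_0^2/(2\omega^2)$. Now apply Proposition 2.1(ii). ∎

**Proof of Theorem 3.2.** Condition on $W$. Put $\mu_t=We^{\vartheta t}$, $v_t=N_t/\mu_t-1$ and $u_t=\log(1+v_t)$. Since $Y_t-u_t$ is affine, we may compute the statistics from $\{u_t\}$. Define
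$$R_s=\frac{\sum_{t>s}(t-s)|u_t|}{\big|\sum_{t>s}u_t\big|},$$
where both sums run to infinity. We show that $R_0<\infty$ almost surely and that $R_s=O_p(1)$ as $s\to\infty$.

We have $Ev_t^2\le C/\mu_t$. So $v_t\to0$ almost surely, and eventually $|u_t-v_t|\le v_t^2$. It follows that $\sum_tt|u_t|<\infty$ almost surely, and that
$$\sum_{t>s}(t-s)|u_t|=O_p(\mu_s^{-1/2}),\qquad\sum_{t>s}|u_t-v_t|=O_p(\mu_s^{-1}).$$

Given all daily counts except the $i$th, the sum $\sum_{t\ge1}u_t$ is a strictly increasing function of the $i$th count. So $P(\sum_{t\ge1}u_t=0)$ is at most the largest atom of a Poisson law with mean $\mu_i-\mu_{i-1}$. This tends to zero as $i\to\infty$. Hence $R_0<\infty$ almost surely.

Next, $\sqrt{\mu_s}\sum_{t>s}v_t$ equals
$$\frac{N_s-\mu_s}{\sqrt{\mu_s}\,(e^\vartheta-1)}$$
plus a variable independent of $N_s$. The displayed term has a nondegenerate normal limit. Therefore
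$$\limsup_{s\to\infty}P\Big(\sqrt{\mu_s}\,\Big|\sum_{t>s}v_t\Big|\le\eta\Big)\le C\eta,$$
which gives $R_s=O_p(1)$.

Divide the data on $(s,e]$ by $n^{-1}\sum_{t>s}u_t$, and call the result $\widetilde u_t$. Uniformly in $s+\delta n\le i\le j\le e$,
$$\frac1n\sum_{s<t\le i}F(t/n)\widetilde u_t=F(s/n)+O(R_s/n),\qquad\frac1n\sum_{i<t\le j}F(t/n)\widetilde u_t=O(R_s/n).$$
When $R_s/n\to0$, these approach the moments of a unit mass at the left endpoint. So $T_n$ is approximated, uniformly over the candidates, by (A.3). Taking $s=0$ proves (i).

For (ii), first fix $M$. The left endpoints of the $M$ intervals are independent of the data and tend to infinity in probability. Hence the approximation applies to each interval. In the limit, an interval is significant exactly when its relative length exceeds $\ell_\zeta$, and it proposes the point at distance $\epsilon$ from its left end. Ties in the comparisons made by the algorithm have probability zero. So the output converges in distribution to that of this rule applied to $M$ independent uniform real intervals.

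As $M\to\infty$, the first $N$ intervals longer than $\ell_\zeta$ have lengths tending to $\ell_\zeta$. Given their lengths, their positions are independent and uniform. Lemma A.4 completes the proof. ∎

**Lemma A.1.** *Let $b-a>2\delta$ and $\|v\|=1$.*

*(i) If $r\mapsto v^\top\{Q(a,r)^{-1}p-Q(r,b)^{-1}p'\}$ vanishes on an open subinterval of $(a,b)$, then $p=p'=0$.*

*(ii) On $[a+\delta,b-\delta]$ we have $v^\top X_B(a,r,b)=\varphi(r)B(r)+\chi(r)$. Here $\varphi$ is a nonrandom, nonzero rational function, jointly continuous in $(a,b,v,r)$. The function $\chi$ is continuously differentiable, with $|\chi|+|\chi'|\le C(\delta)\|B\|_\infty$. In particular, $v^\top X_B(a,\cdot,b)$ does not coincide with a piecewise smooth function on any open subinterval.*

**Proof of Lemma A.1.** (i) Put $u=r-a$, $\tilde v=v_1-av_0$ and $\tilde p=p_1-ap_0$, where $p=(p_0,p_1)^\top$. Direct inversion gives
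$$v^\top Q(a,r)^{-1}p=\frac{4v_0p_0}{u}-\frac{6(v_0\tilde p+\tilde vp_0)}{u^2}+\frac{12\tilde v\tilde p}{u^3}.\tag{A.4}$$
The numerators are nonzero multiples of the coefficients of the polynomial $(v_0+\tilde vz)(p_0+\tilde pz)$. So (A.4) has a pole at $r=a$ unless $p=0$. By reflection, the other term has a pole at $r=b$ unless $p'=0$. Each term is regular at the other endpoint, so the poles cannot cancel.

(ii) Integrate by parts in $\int_a^rF\,dB$ and $\int_r^bF\,dB$. The coefficient of $B(r)$ is
$$\varphi(r)=\frac{(r-a)(b-r)}{b-a}\,v^\top\{Q(a,r)^{-1}+Q(r,b)^{-1}\}F(r).$$
The remaining terms are smooth multiples of $B(a)$, $B(b)$, $\int_a^rB$ and $\int_r^bB$, which gives the bound on $\chi$.

By (A.4), $v^\top Q(a,r)^{-1}F(r)=6\tilde v/u^2-2v_0/u$. This has a pole at $a$, whereas $v^\top Q(r,b)^{-1}F(r)$ is regular there. So $\varphi\not\equiv0$. The last assertion follows because $B$ is nowhere differentiable. ∎

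**Lemma A.2.** *Suppose Assumptions 2.1 and 2.2 hold and $n\lambda_n^2\to\infty$. If, along a subsequence, admissible triples satisfy $(s,k,e)/n\to(a,x,b)$ and $T_n(s,k,e)\to\infty$, then $x\in\{\kappa_1,\dots,\kappa_m\}$.*

**Proof of Lemma A.2.** Suppose $x$ is not a break. We find a further subsequence on which $T_n$ is bounded.

*Case 1: there is a break in $(a,b)$.* By symmetry, suppose it is in $(a,x)$. By (A.1), it suffices to show that $U_f(a,x)$ is positive definite. If it is not, then $v^\top X_f(a,r,x)=0$ on $(a+\delta,x-\delta)$ for some unit $v$.

On any subinterval where $f=F^\top\beta$, we have
$$\beta_f(a,r)-\beta=Q(a,r)^{-1}p,\qquad\beta_f(r,x)-\beta=Q(r,x)^{-1}p',$$
with $p,p'$ independent of $r$. Lemma A.1(i) gives $p=p'=0$. Since $\beta_f(a,r)$ is continuous in $r$, there is no break in $(a+\delta,x-\delta)$.

Moreover, $f-F^\top\beta$ is orthogonal to all affine functions on $(a,a+\delta)$. At most one break $\kappa$ lies in $(a,a+\delta]$. If there were one, this difference would be $g1_{(a,\kappa]}$ for a nonzero affine $g$, which is not orthogonal to $g$. The same argument excludes a break in $[x-\delta,x)$. This is a contradiction.

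*Case 2: there is no break in $(a,b)$.* Subtract the line that equals the signal on $(a,b)$. What remains of the signal is supported within $o(n)$ of $s$ and of $e$. Let $p_n$ and $p_n'$ be $n^{-1/2}$ times its sums against $F(t/n)$ over these two ends. Put $c_n=\|(1,p_n,p_n')\|$, and pass to a subsequence on which $(1,p_n,p_n')/c_n\to(\sigma,p,p')\ne0$.

Multiply the data by $\sqrt n/c_n$. Then $X_n(s,k,e)$ converges, and the contrasts in the two parts of $V_n$ converge uniformly to
$$\sigma\Gamma X_B(a,r,x)+\frac{(r-a)(x-r)}{x-a}Q(a,r)^{-1}p,\qquad\sigma\Gamma X_B(x,r,b)-\frac{(r-x)(b-r)}{b-x}Q(r,b)^{-1}p'.$$
No unit vector is orthogonal to both functions throughout their ranges. This follows from Lemma A.1(ii) if $\sigma>0$, and from Lemma A.1(i) if $\sigma=0$. So $V_n$ has a positive definite limit, and $T_n$ is bounded. ∎

**Lemma A.3.** *Suppose Assumptions 2.1 and 2.2 hold and $n\lambda_n^2\to\infty$. Fix a break and drop the index $j$.*

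*(i) There are $c,r_0>0$, depending only on $(f,\epsilon,\delta)$, and an almost surely finite $C_B$ such that, for large $n$,*
$$T_n(s,k,e)\ge c\big\{(|k/n-\kappa|+1/n)^q+C_B/(\sqrt n\lambda_n)\big\}^{-2}$$
*whenever $(s,k,e)$ is admissible and $(s,k,e)/n$ is within $r_0$ of $(\kappa-\epsilon,\kappa,\kappa+\epsilon)$.*

*(ii) Let $\zeta_n$ and $w_n$ be as in Theorem 2.2. Suppose admissible triples satisfy $(s,k,e)/n\to(\kappa-\epsilon,\kappa,\kappa+\epsilon)$ and $(k/n-\kappa)/w_n\to y\in[-\infty,\infty]$. Then $T_n(s,k,e)/\zeta_n\to(A^\pm/|y|)^{2q}\in[0,\infty]$, where $\pm$ is the sign of $y$.*

**Proof of Lemma A.3.** Describe a line by its value at $\kappa$ and its slope. Then $X_f(\kappa-\epsilon,\kappa,\kappa+\epsilon)=-(\epsilon/2)(J,K)^\top\ne0$. For small $r_0$, the window contains no other break, and (A.1) gives $\|X_n(s,k,e)\|\ge c\lambda_n$.

The matrix $V_n$ is unchanged if we subtract the pre-break line on $(s,k]$ and the post-break line on $(k,e]$. The remaining signal is $\pm\lambda_n\{J+K(t/n-\kappa)\}$ on the indices between $k$ and $\lfloor n\kappa\rfloor$, and zero elsewhere. Its absolute sum is at most $Cn\lambda_n(|k/n-\kappa|+1/n)^q$. All subsamples in $V_n$ have length at least $\delta n$, so
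$$\|V_n\|^{1/2}\le C\{\lambda_n(|k/n-\kappa|+1/n)^q+C_Bn^{-1/2}\}.$$
Part (i) follows from $z^\top V^{-1}z\ge\|z\|^2/\|V\|$.

In (ii), the case $y=0$ follows from (i). Otherwise put $d_n=|k/n-\kappa|$, so that $d_n\to0$ and $nd_n\to\infty$. The remaining signal eventually has constant sign. Its absolute sum is $n\lambda_nm_n$, where $m_n\sim|J|d_n$ at a jump and $m_n\sim|K|d_n^2/2$ at a kink.

Since $\sqrt n\lambda_nm_n\to\infty$, the noise is negligible on this scale. After division by $\pm\lambda_nm_n$, the remaining signal converges to a unit mass at $\kappa$. This mass lies at the right end of the left half-window if $y>0$, and at the left end of the right half-window if $y<0$. By (A.2),
$$\frac{V_n}{(\lambda_nm_n)^2}\to\epsilon\,SH_{\delta/\epsilon}S,\qquad S=\operatorname{diag}(4,\pm6/\epsilon).$$
Also $X_n/\lambda_n\to-(\epsilon/2)(J,K)^\top$. Hence
$$m_n^2\,T_n(s,k,e)\to\frac{\epsilon^2}{2}\big\|(J/4,\pm\epsilon K/6)^\top\big\|_*^2.$$
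Substituting the expressions for $m_n$ and $\zeta_n=w_n^{-2q}$ gives the result. ∎

**Lemma A.4.** *Let $2\epsilon\le\ell<1$. Consider a sequence of finite lists of random intervals $(a_i,b_i)\subset[0,1]$, each list ordered by increasing length. An interval may propose a point $x_i$, which is accepted if no previously accepted point lies in $(a_i,b_i)$. Suppose that, for every fixed $N$, the first $N$ intervals exist and make proposals with probability tending to one, and that*
$$(a_i,x_i,b_i)_{i\le N}\Rightarrow(y_i,y_i+\epsilon,y_i+\ell)_{i\le N},$$
*where the $y_i$ are independent and uniform on $[0,1-\ell]$. Then the accepted set converges in distribution to $\mathcal P(\ell)$. Two such systems of proposals on the same intervals give accepted sets at Hausdorff distance $o_p(1)$.*

**Proof of Lemma A.4.** In the construction of $\mathcal P(\ell)$, all segments have length at least $\epsilon$, so at most $1/\epsilon$ points are accepted. Almost surely, every segment longer than $\ell$ is eventually split, and no segment has length exactly $\ell$. Given $\eta>0$, we can therefore choose $N$ such that, with probability at least $1-\eta$, all segments are shorter than $\ell$ after $N$ trials.

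The first $N$ decisions depend on finitely many comparisons, which are almost surely strict in the limit. So the sets accepted after $N$ steps converge in distribution. For two systems of proposals, the decisions agree with probability tending to one, and the accepted points differ by $o_p(1)$.

Every later interval has length at least $b_1-a_1=\ell+o_p(1)$. With limiting probability at least $1-\eta$, none of them fits inside a remaining segment, so nothing more is accepted. Let $\eta\downarrow0$. ∎
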